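# The Limits of Fixed Discounts for the Online Assignment Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Spivey showed that marginal-value discounts make the greedy method exact for an online assignment problem with a unique optimum. We determine how well one discount function can do when the $n$ tasks and the contributions are the same every day, but the set of resources is drawn from a known, arbitrarily correlated distribution. Some resource–task pairs may be forbidden. For a prescribed arrival order, the best discount function earns, in the worst case, a $(1+o(1))/\ln n$ fraction of the expected optimum. If the order is uniformly random, or is chosen in advance together with the discounts, the fraction is $(1+o(1))\ln\ln n/\ln n$. Discounts depending only on the resource and the time attain both bounds.

*Keywords:* Assignment problem, Online matching, Discount function, Lower bound, Projective dimension

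## 1. Introduction

Suppose a dispatcher must assign resources to tasks that arrive one at a time. Assigning resource $r$ to task $l$ earns a contribution $c_{rl}$, each resource can be used once, and a task that is not served on arrival is lost. A simple way to account for the future is to subtract a *discount* $d_{rlt}$ from each contribution at time $t$ and then choose greedily.

For a single known problem with a unique optimum, this method loses nothing. Spivey and Powell [1] proved that discounting by the marginal value of the resource yields the optimal offline solution. Spivey [2] proved the same for the sum of the marginal values of the resource and the task, and called such functions *optimal discount functions*. The intended use of discounts, however, is to learn them from past problems and apply them to new ones [3]. The example in [2] is a delivery company whose drivers and loads change somewhat from day to day.

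How much of the optimality survives when one discount function must serve many days? We consider the case in which only the *roster*, the set of resources that report for work, changes. The tasks, the contributions, and the distribution of the roster are all known. A dispatcher who solved each day's problem afresh would be exactly optimal, so any loss comes from reusing the discounts.

We have two main results for problems with $n$ tasks, possibly forbidden pairs, and an arbitrary roster distribution.

1. For a prescribed arrival order, the best discount function is guaranteed a $(1+o(1))/\ln n$ fraction of the expected optimum, and no more (Theorem 2).
2. If the order is uniformly random, or the dispatcher may choose it once and for all, the answer is $(1+o(1))\ln\ln n/\ln n$ (Theorem 3). A single example works against all $n!$ orders.

The examples apply to every function $d_{rlt}$, however it is computed, including the resource, task, and pair gradients of [2, 3]. We also obtain two refinements for a prescribed order. If there are at most $k$ rosters, or each differs from a standard roster in at most $k$ resources, the answer is $(1+o(1))/\ln k$, whatever the size of the problem. If there are at most $n$ resources and the dispatcher may pick each morning from $2^{n^\beta}$ discount functions, with $0<\beta<1$ fixed, the answer improves only to $(1+o(1))/((1-\beta)\ln n)$.

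We know of no earlier bounds for this model, but several results are related. Ball and Queyranne [4] and Ma and Simchi-Levi [5] find tight competitive ratios in terms of the set of possible contributions. Their examples hide the future tasks, which we cannot do. The positive half of Theorem 2 is a variant of the random bid prices in [5], analyzed by the method of Devanur, Jain, and Kleinberg [6]. The positive half of Theorem 3 uses falling prices, a familiar device in pricing [7, 8]. In matroid prophet inequalities, thresholds fixed in advance can lose a factor $\Omega(\log n/\log\log n)$ on gammoids [9, 10], and Jiang [11] gives constant-factor separations for simpler matroids.

The main work here is in the examples. They hide each resource's useful task among decoys, as Dobzinski, Nisan, and Oren [12] do in a communication model. To fit enough scales of contributions into a small problem, we use Pudlák and Rödl's [13] representation of branching programs by subspaces. This is what yields the exact leading constants. (Finite-field constructions with geometric weights also appear in Dughmi, Kalayci, and Patel [14], for a different selection problem.)

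## 2. The discount functions

An *instance* consists of finite sets $R$ of resources and $L$ of tasks, a set of *allowed* pairs $(r,l)$ with contributions $c_{rl}>0$, and a distribution for the roster $B\subseteq R$. A *matching on $B$* is a set $M$ of disjoint allowed pairs whose resources lie in $B$. Its value is $c(M)$, the sum of its contributions. Let $C(B)$ be the largest such value. We assume $\mathbb E\,C(B)>0$.

A *discount function* is an array of real numbers $d_{rlt}$. It may depend on the instance, and on the arrival order when that order is fixed, but not on the realized roster. Initially the resources in $B$ are available. When task $l$ arrives at time $t$, it takes the available allowed resource that maximizes $c_{rl}-d_{rlt}$, provided this maximum is positive. Ties are broken by a fixed ordering of $R$. If $G(B)$ is the sum of the contributions earned, the *ratio* of the discount function is
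$$\frac{\mathbb E\,G(B)}{\mathbb E\,C(B)}.$$
When the order is random, the expectation includes the order. A *resource discount* has the form $d_{rlt}=d_{rt}\ge0$. It is *static* if it does not depend on $t$.

We will sometimes choose discounts at random, independently of the roster and the order. By averaging, some fixed choice then does at least as well.

Our examples apply to a larger class of methods. For a given order, a *local rule* specifies for each task $l$ an arbitrary function that looks at the set of available resources allowed for $l$ and picks one of them or none. Every discount function gives a local rule.

Two remarks connect this model with that of [2]. First, forbidden pairs can be replaced by pairs with contribution $-\Gamma$, where $\Gamma$ is the sum of the allowed contributions. A day on which the greedy method uses such a pair has value at most $0$, and on every other day its choices are unchanged. Thus no discount function benefits.

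Second, the choices of a given local rule do not depend on the contributions. We may therefore multiply the contributions in our examples by generic factors in $[1,1+1/n]$, changing each ratio by a factor of at most $1+1/n$. Every roster then has a unique optimal solution, so every day, taken alone, has an optimal discount function in the sense of [2].

## 3. Proofs

We begin with a theorem of Pudlák and Rödl [13], and include a proof of the form we need.

Consider a relation "$s$ *blocks* $a$" on a finite set $A$. A *program* for it has nodes $1,\dots,\sigma$, each owned by one of the two arguments $s,a$. The value of a node's owner determines the node's successor, which is a later node, YES, or NO. The path from node $1$ must end in YES exactly when $s$ blocks $a$.

For example, $3b$ nodes suffice to compare a $b$-bit number determined by $s$ with one determined by $a$. For each bit, starting with the most significant, a node owned by $s$ branches to one of two nodes owned by $a$. That node continues to the next bit if the two bits agree and exits otherwise.

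**Theorem 1** (Pudlák and Rödl)**.** *If the relation has a program with $\sigma$ nodes, then for every field $\mathbb F$ there are subspaces $W_s,U_a\subseteq\mathbb F^{\sigma+2}$ such that $W_s\cap U_a\ne\{0\}$ exactly when $s$ blocks $a$. All the $W_s$ have the same dimension.*

*Proof.* Add two nodes at the front, the first owned by $s$ and the second by $a$, each leading to the next node, and renumber. Let $e_v$ be the unit vector of node $v$, and put $e_{\rm YES}=e_1$ and $e_{\rm NO}=0$. Let $z_v=e_v-e_{\operatorname{succ}(v)}$. Define $W_s$ and $U_a$ to be the spans of the $z_v$ over the nodes owned by $s$ and by $a$, respectively.

The equation $\sum_v\alpha_vz_v=0$ says that
$$\alpha_1=\sum_{\operatorname{succ}(v')={\rm YES}}\alpha_{v'},\qquad \alpha_v=\sum_{\operatorname{succ}(v')=v}\alpha_{v'}\quad(v>1).$$
By induction on $v$, the equations for $v>1$ say that $\alpha_v=\alpha_1$ on the path from node $1$ and $\alpha_v=0$ elsewhere. So a nonzero solution exists exactly when the path ends in YES, and any such solution has $\alpha_1=\alpha_2\ne0$. In particular, each owner's vectors are independent. Hence $\dim W_s$ is the number of nodes owned by $s$, and a nonzero solution exists exactly when $W_s\cap U_a\neq\{0\}$. □

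Both examples come from one construction. Each resource has tasks of many different values. On a given day, its more valuable tasks are shared with so many other resources that they are negligible in total. Each of its remaining tasks sees only that one resource, and so cannot tell what kind of day it is.

Let $h\ge2$ be an integer, and let $A$ be a set of at most $h^5$ *labels*. Each label $a$ has a *depth* $x_a\in[0,h)$ and a weight $w_a=2^{-x_a}$. Suppose a blocking relation on $A$ satisfies the following conditions.

- No label blocks itself.
- If $x_a<x_s$, then $s$ blocks $a$.
- The relation has a program with $\sigma=O(\log h)$ nodes.

Let $q$ be the least power of $2$ with $q\ge2|A|^2$, and take $W_s,U_a$ from Theorem 1 over $\mathbb F_q$. Let $Y_s\subseteq\mathbb F_2^h$ consist of the vectors supported on the first $\lfloor x_s\rfloor$ coordinates. Let $Z_a\subseteq\mathbb F_2^h$ consist of the vectors that vanish on the first $\lfloor x_a\rfloor$ coordinates. Define the additive groups
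$$R=\mathbb F_2^h\times\mathbb F_q^{\sigma+2},\qquad \overline W_s=Y_s\times W_s,\qquad \overline U_a=Z_a\times U_a .$$

The resources are the elements of $R$. For each label $a$ and each coset of $\overline U_a$ there is a task with label $a$. Its allowed resources are the members of that coset, each with contribution $w_a$. Thus every resource has exactly one task of each label.

A roster of *type* $s\in A$ is a coset $B$ of $\overline W_s$. Each such pair $(s,B)$ has probability $\lambda/(|A||R|w_s)$, where $\lambda$ is the normalizing constant. Since the rosters of each type partition $R$,
$$\mathbb E\big[\,|B|w_s\big]=\lambda. \tag{1}$$

The numbers of resources, tasks, and rosters are each at most $|A||R|=2^{h+O(\log^2h)}$. Given a large $n$, we can therefore choose $h$ so that
$$2|A||R|\le n\qquad\text{and}\qquad h=\log_2n-O\big((\log\log n)^2\big). \tag{2}$$

Fix an arrival order and a local rule. Let $J_r$ be the set of labels $a$ such that $r$'s task of label $a$ takes $r$ when $r$ is its only available allowed resource. Among the labels in $J_r$ that $s$ does not block, let $a$ be the one for which $r$'s task arrives first, and put $f_r(s)=w_a/w_s$. If there is no such label, put $f_r(s)=0$. Finally, let $F_r=\sum_{s\in A}f_r(s)$.

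**Lemma 1.** *The ratio of the local rule is at most*
$$\frac1{|A|}\Big(1+\frac1{|R|}\sum_{r\in R}F_r\Big).$$
*Also, no roster has optimal value greater than $4\,\mathbb E\,C(B)$.*

*Proof.* Let $B$ have type $s$, and call a task *blocked* if $s$ blocks its label. We use two claims.

*Claim 1.* An unblocked task has contribution at most $w_s$ and at most one allowed resource in $B$.

*Claim 2.* The blocked tasks that have an allowed resource in $B$ have total weight at most $|B|w_s/|A|$.

By Claim 1, all the resources in $B$ can be assigned to their tasks of label $s$. Together with Claim 2 this gives $|B|w_s\le C(B)\le2|B|w_s$. In particular $\mathbb E\,C(B)\ge\lambda$, by (1). If $Q$ is the common size of the $W_s$, then $|B|w_s=Q\,2^{\lfloor x_s\rfloor-x_s}$ lies in $(Q/2,Q]$. Hence $C(B)\le2Q\le4\lambda$, which proves the second statement.

Now suppose the rule assigns $r\in B$ to an unblocked task. By Claim 1, that task's label is in $J_r$. No earlier unblocked task of $r$ has its label in $J_r$, since it would have taken $r$. Thus $r$ earns $w_sf_r(s)$. By Claim 2,
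$$G(B)\le \frac{|B|w_s}{|A|}+w_s\sum_{r\in B}f_r(s).$$
Taking expectations gives
$$\mathbb E\,G(B)\le\frac{\lambda}{|A|}+\frac{\lambda}{|A||R|}\sum_{r\in R}F_r,$$
and the first statement follows.

*Proof of Claim 1.* A coset of $\overline U_a$ that meets $B$ does so in exactly
$$|\overline W_s\cap\overline U_a|=2^{\max\{0,\lfloor x_s\rfloor-\lfloor x_a\rfloor\}}\,|W_s\cap U_a| \tag{3}$$
elements. If $s$ does not block $a$, then $x_a\ge x_s$ and $W_s\cap U_a=\{0\}$. So $w_a\le w_s$ and (3) equals $1$.

*Proof of Claim 2.* If $s$ blocks $a$, then (3) is at least $2^{x_s-x_a-1}q\ge|A|^2w_a/w_s$. Hence at most $|B|w_s/(|A|^2w_a)$ tasks of label $a$ have an allowed resource in $B$. Multiply by $w_a$ and sum over the blocked labels. □

For the matching guarantees we need two facts about the greedy method.

First, suppose two runs face the same tasks and discounts, and the available set of one is contained in that of the other. Then this containment persists. Indeed, if a task takes $r$ from the larger set and $r$ belongs to the smaller set, it takes $r$ from the smaller set too. We call this *monotonicity*.

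Second, when $r$ is assigned to $l$ at time $t$ under a resource discount, split the contribution into $y_r=d_{rt}$ and $u_l=c_{rl}-d_{rt}$. Set these quantities to $0$ for unassigned resources and tasks. They are nonnegative and sum to $G(B)$, so for every matching $M$,
$$G(B)\ge\sum_{(r,l)\in M}(y_r+u_l). \tag{4}$$

The next lemma follows the approach of [5, 6].

**Lemma 2.** *Let $\Lambda\ge1$ and $m_r\ge0$. Use the static discounts $d_r=m_re^{-\Lambda\xi_r}$, where the $\xi_r$ are independent and uniform on $[0,1]$. Then for every order, every roster $B$, and every matching $M$ on $B$ whose pairs satisfy $c_{rl}\le m_r$,*
$$\mathbb E_\xi\,G(B)\ge\frac1\Lambda\sum_{(r,l)\in M}\big(c_{rl}-e^{-\Lambda}m_r\big).$$

*Proof.* Fix $(r,l)\in M$ and all the discounts except $d_r$. Let $u^*$ be the value of $u_l$ in the run on $B-r$. By monotonicity, $u_l\ge u^*$ in the run on $B$.

The two runs make the same choices until $r$ is taken. So if $d_r<c_{rl}-u^*$, then $r$ is taken by $l$ or by an earlier task. Since $d_r$ has density $1/(\Lambda\theta)$ for $\theta\in[e^{-\Lambda}m_r,m_r]$, we get $\mathbb E\,y_r\ge(c_{rl}-u^*-e^{-\Lambda}m_r)/\Lambda$. Add $u_l\ge u^*\ge u^*/\Lambda$ and apply (4). □

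We can now prove the first main result.

**Theorem 2.** *As $n\to\infty$, the following hold.*

*(a) There are an instance with at most $n$ resources, $n$ tasks, and $n$ possible rosters, and an arrival order, for which every local rule has ratio at most $(1+o(1))/\ln n$.*

*(b) For every instance with at most $n$ tasks and every order, some static resource discount has ratio at least $(1-o(1))/\ln n$.*

*Proof.* (a) Let $A=\{0,1,\dots,h^2-1\}$ and $x_a=a/h$, and let $s$ block $a$ when $a<s$. This is one comparison of $O(\log h)$-bit numbers, so the construction applies. Let the tasks arrive in decreasing order of label.

Fix $r$. If $J_r$ is empty, then $F_r=0$. Otherwise let $a=\max J_r$. Then $f_r(s)=2^{-(a-s)/h}$ for $s\le a$, and $f_r(s)=0$ for $s>a$. Hence
$$F_r\le\frac1{1-2^{-1/h}}\le1+\frac h{\ln2}.$$
By Lemma 1 the ratio is at most $1/(h\ln2)+2/h^2$. By (2) this is $(1+o(1))/\ln n$.

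(b) Let $m_r$ be the largest contribution of $r$, or $0$ if $r$ has no allowed task. Then $m_r\le C(B)$ for $r\in B$. Apply Lemma 2 to an optimal matching on $B$, with $\Lambda=\ln(n\ln n)$. This matching has at most $n$ pairs, so
$$\mathbb E_\xi\,G(B)\ge\frac{1-1/\ln n}{\ln(n\ln n)}\,C(B)$$
for every $B$. Averaging over $B$ completes the proof. □

The example in Theorem 2 presents the least valuable tasks first. The second main result shows that control of the order is worth only a factor of $\ln\ln n$.

**Theorem 3.** *As $n\to\infty$, the following hold.*

*(a) There is an instance with at most $n$ tasks and $n^3$ resources such that, for every arrival order, every local rule has ratio at most $(1+o(1))\ln\ln n/\ln n$.*

*(b) For every instance with at most $n$ tasks, some resource discount has ratio at least $(1-o(1))\ln\ln n/\ln n$ under a uniformly random order, and hence under some fixed order.*

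*Proof.* (a) Let $A=\{0,\dots,h-1\}\times\{1,\dots,h^4\}$, with the first coordinate as the depth. Put $\Delta=\lceil\log_2h\rceil$, and let $s$ block $a$ when
$$a\ne s\quad\text{and}\quad x_a<x_s+\Delta .$$
Two comparisons decide this relation, so the construction applies. Add tasks with no allowed resources until the number of tasks is a power of two, $p$, with $|A||R|\le p<2|A||R|$. Call the result the *base instance*.

Given an order, say that the task in position $t$ has *scaled time* $t/p$. Divide $(0,1]$ into $h$ half-open cells of equal length. Among the $h^4$ tasks of $r$ whose labels have depth $j$, let $X_{rji}$ be the fraction whose scaled time lies in cell $i$. Put
$$D_r=\sum_{j=0}^{h-1}\sum_{i=1}^h\Big|X_{rji}-\frac1h\Big| .$$
This quantity depends on the order but not on the rule. We use two claims.

*Claim 1.* For every order and local rule, $F_r/|A|\le(\Delta+3+D_r)/h$.

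*Claim 2.* Suppose the order is random and any two distinct tasks occupy a uniformly random ordered pair of distinct positions. Then $\mathbb E\,D_r\le2$.

To build the final instance, identify the tasks with the field $\mathbb F_p$. For each of the $p(p-1)$ maps $g(l)=g_1l+g_0$ with $g_1\neq0$, make a separate copy $R_g$ of $R$. For each allowed pair $(r,l)$ of the base instance, allow the copy of $r$ in $R_g$ to serve task $g(l)$, with contribution $c_{rl}$. To draw a roster, choose $g$ uniformly and then draw a base roster inside $R_g$. By (2) there are at most $n$ tasks and $n^3$ resources.

Take any order, in which task $l$ has position $\pi(l)$, and any local rule. Conditional on $g$, we have the base instance with positions $\pi(g(l))$ and with some local rule. The conditional expected optimum does not depend on $g$. Moreover, $g$ sends any two distinct tasks to a uniformly random ordered pair of distinct tasks. Lemma 1 and the two claims therefore bound the ratio by
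$$\frac1{|A|}+\frac{\Delta+5}{h}=(1+o(1))\frac{\ln\ln n}{\ln n}.$$

*Proof of Claim 1.* Let $\tau_a$ be the scaled time of $r$'s task of label $a$. For each integer $j\ge0$, let $T_j$ be the least $\tau_a$ over labels $a\in J_r$ of depth at least $j$, with $T_j=1$ if there are none. The $T_j$ are nondecreasing and lie in $(0,1]$, so
$$\sum_{j=0}^{h-1}(T_{j+\Delta}-T_j)\le\Delta. \tag{5}$$

Let $s$ have depth $j$. The labels that $s$ does not block are $s$ itself and those of depth at least $j+\Delta$. Thus $f_r(s)\le2^{-\Delta}\le1/h$, unless the label that defines $f_r(s)$ is $s$ itself. In that exceptional case $f_r(s)=1$ and $\tau_s\in[T_j,T_{j+\Delta}]$.

This interval meets at most $h(T_{j+\Delta}-T_j)+2$ cells. So the fraction of labels of depth $j$ that are exceptional is at most
$$T_{j+\Delta}-T_j+\frac2h+\sum_{i=1}^h\Big|X_{rji}-\frac1h\Big| .$$
Average over $j$, use (5), and add $1/h$ for the other labels.

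*Proof of Claim 2.* Each cell contains a fraction of the $p$ positions that is within $1/p$ of $1/h$. The events that two distinct tasks fall in a given cell have nonpositive covariance. Hence $X_{rji}$ has mean within $1/p$ of $1/h$ and variance at most $h^{-4}$. It follows that $\mathbb E|X_{rji}-1/h|\le1/p+h^{-2}\le2h^{-2}$. Sum over the $h^2$ pairs $(j,i)$.

(b) Define $m_r$ as in Theorem 2(b), and put $\Lambda=\ln(n\ln^2n)$ and $\varepsilon=(\ln\Lambda)/\Lambda$. Give the tasks independent uniform times $\tau_l\in[0,1]$, and let them arrive in increasing order of time. Task $l$ sees the discount $m_re^{-\Lambda\tau_l}$ on resource $r$. The order is uniformly random and independent of the sorted list of times. So this defines a random resource discount $d_{rt}$ that is independent of the order.

Fix $B$ and an optimal matching $M$ on $B$. The pairs of $M$ with $\varepsilon c_{rl}<e^{-\Lambda}m_r$ have total value at most $ne^{-\Lambda}C(B)/\varepsilon=o(1)\,C(B)$. Let $(r,l)$ be any other pair of $M$, and write $c=c_{rl}$.

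Fix the times of all tasks other than $l$. Consider the run in which $l$ is omitted and the other tasks keep their times and discounts. Let $y^*$ be the value of $y_r$ in that run. It agrees with the actual run until $l$ arrives. By monotonicity, $r$ is taken no later in the actual run. Since the discounts fall with time, $y_r\ge y^*$.

If $y^*\ge\varepsilon c$, then $y_r\ge c(\ln\Lambda)/\Lambda$. Suppose instead that $y^*<\varepsilon c$. Whenever $\theta=m_re^{-\Lambda\tau_l}$ lies in $[\varepsilon c,c]$, resource $r$ is still available when $l$ arrives, and so $u_l\ge c-\theta$. This interval lies within the range $[e^{-\Lambda}m_r,m_r]$ of $\theta$. Therefore
$$\mathbb E\,u_l\ge\int_{\varepsilon c}^{c}\frac{c-\theta}{\Lambda\theta}\,d\theta\ge\frac{c}{\Lambda}\big(\ln\Lambda-\ln\ln\Lambda-1\big).$$
In both cases $\mathbb E(y_r+u_l)\ge(1-o(1))\,c\ln\ln n/\ln n$. Now apply (4) and average over $B$. □

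The motivation in [2] is that the days resemble one another. Theorem 2 leads to a sharp answer for two measures of resemblance. Below, the *worst-case ratio* of a class is the infimum, over its instances and over arrival orders, of the best attainable ratio.

**Corollary 1.** *Consider either (i) the instances with at most $k$ possible rosters, or (ii) the instances in which every roster differs from some fixed set $B_0$ in at most $k$ resources. In each class, the worst-case ratio for discount functions is $(1+o(1))/\ln k$ as $k\to\infty$.*

*Proof.* The instance of Theorem 2(a) with $n=k$ belongs to both classes. For the guarantees, put $\Lambda=\ln(k\ln k)$.

(i) Fix an optimal matching for each possible roster. Let $m_r$ be the most that $r$ earns in any of them, or $0$ if none of them uses $r$. Each of these matchings, restricted to a roster $B$, has value at most $C(B)$. Hence $\sum_{r\in B}m_r\le kC(B)$, and Lemma 2 gives a ratio of at least $(1-1/\ln k)/\Lambda$.

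(ii) Define $m_r$ as in Theorem 2(b), and fix an optimal matching $M_0$ on $B_0$. Set $d_{rt}=0$ if $M_0$ assigns $r$ to the task arriving at time $t$, and $d_{rt}=m_r$ otherwise. On roster $B$ this discount earns $V$, the value of the pairs of $M_0$ whose resources lie in $B$.

Let $M$ be optimal on $B$. Let $M'$ consist of the pairs of $M$ whose resource is outside $B_0$ or whose task is assigned by $M_0$ to a resource outside $B$. Then $|M'|\le k$. The pairs of $M\setminus M'$, together with the pairs of $M_0$ whose resources are outside $B$, form a matching on $B_0$. Since $M_0$ is optimal, $c(M\setminus M')\le V$.

Use the discount above with probability $1/(\Lambda+1)$, and the discounts of Lemma 2 otherwise. Applying that lemma to $M'$, we earn in expectation at least
$$\frac{V+c(M')-ke^{-\Lambda}C(B)}{\Lambda+1}\ge\frac{1-1/\ln k}{\Lambda+1}\,C(B).\qquad\square$$

One might hope to avoid the loss by letting the discounts depend on a summary of the day's roster. A summary of $b$ bits selects from a library of $2^b$ discount functions. Define the ratio of a library by using its best member for each roster.

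**Corollary 2.** *Fix $0<\beta<1$. For instances with at most $n$ resources and $n$ tasks, the worst-case ratio for libraries of at most $2^{n^\beta}$ discount functions is $(1+o(1))/((1-\beta)\ln n)$.*

*Proof.* Take $N=\lceil n^\beta\ln^4n\rceil$ disjoint copies of the instance of Theorem 2(a) with size parameter $\lfloor n/N\rfloor$. Let the copies arrive one after another, with independent rosters, and let $\mu$ be the expected optimum of one copy.

Under a fixed discount function, the amounts earned in the copies are independent. They lie in $[0,4\mu]$ by Lemma 1, and their means are at most $\rho\mu$, where $\rho=(1+o(1))/((1-\beta)\ln n)$. Put $\delta=4/\ln^2n$. By Hoeffding's inequality, the total exceeds $(\rho+\delta)N\mu$ with probability at most $e^{-N\delta^2/8}\le e^{-2n^\beta}$. A union bound shows that the ratio of any library is at most $\rho+\delta+4e^{-n^\beta}=(1+o(1))\rho$.

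For the guarantee, let $k=\lfloor n^\beta/(3\log_2n)\rfloor$. For each roster $B$, fix an optimal matching $M$. Let $H$ consist of its $k$ most valuable pairs, or all its pairs if there are fewer. Put $m_r=c_{rl}$ for $(r,l)\in H$. For every other resource, let $m_r$ be the least contribution in $H$, or $0$ if $H$ is empty. Then $c_{rl}\le m_r$ on $M$, and
$$\sum_{(r,l)\in M}m_r\le\kappa\,C(B),\qquad\kappa=1+n/k .$$
Lemma 2 with $\Lambda=\ln(\kappa\ln\kappa)$ gives an expected fraction $(1-o(1))/((1-\beta)\ln n)$ of $C(B)$.

The distribution of these discounts depends on $B$ only through $H$. Averaging conditionally on $H$, we can choose one discount function for each value of $H$. There are at most $(n^2+1)^k\le2^{n^\beta}$ such values. □

## 4. Final comments

For one known problem with a unique optimum, resource discounts are already optimal [1, 2]. Our results give a worst-case analogue for changing rosters. Task discounts, pair discounts, and even arbitrary local rules do not improve the leading term that resource discounts guarantee. That guarantee, however, falls from $1$ to $1/\ln n$, or to $\ln\ln n/\ln n$ under the best order. These are worst-case statements and do not conflict with the good experimental performance reported in [3].

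Correlation among the resources is essential, as the standard correlation-gap argument [15] shows. Suppose that resource $r$ is present independently with probability $q_r>0$, and let $x_{rl}$ be the probability that the optimal matching contains $(r,l)$. Independently reserve each $r$ for at most one task, choosing $l$ with probability $x_{rl}/q_r$. Give $r$ discount $0$ at that task and a prohibitive discount elsewhere. For $z>0$, put $S=\sum_{r:\,c_{rl}\ge z}x_{rl}\le1$. Task $l$ earns at least $z$ with probability at least $1-e^{-S}\ge(1-1/e)S$. Integrating over $z$ gives a ratio of at least $1-1/e$.

We leave the following questions open.

- What is the exact worst-case ratio when resources are present independently?
- Can the $n^3$ resources in Theorem 3(a) be reduced to $n$ without changing the leading constant? For a uniformly random order the base instance already suffices. The extra resources are used only to handle every order at once.
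- What are the exact ratios in Corollary 1 for small $k$, in particular when at most one resource is absent each day?

## References

[1] M. Z. Spivey, W. B. Powell, Some fixed-point results for the dynamic assignment problem, Annals of Operations Research 124 (2003) 15–33.

[2] M. Z. Spivey, Optimal discounts for the online assignment problem, Operations Research Letters 41 (2013).

[3] M. Z. Spivey, W. B. Powell, The dynamic assignment problem, Transportation Science 38 (4) (2004) 399–419.

[4] M. O. Ball, M. Queyranne, Toward robust revenue management: competitive analysis of online booking, Operations Research 57 (4) (2009) 950–963.

[5] W. Ma, D. Simchi-Levi, Algorithms for online matching, assortment, and pricing with tight weight-dependent competitive ratios, Operations Research 68 (6) (2020), arXiv:1905.04770.

[6] N. R. Devanur, K. Jain, R. D. Kleinberg, Randomized primal-dual analysis of RANKING for online bipartite matching, in: ACM-SIAM Symposium on Discrete Algorithms (SODA), 2013.

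[7] M.-F. Balcan, F. Constantin, Sequential item pricing for unlimited supply, arXiv:1009.4606 (2010).

[8] M. Babaioff, L. Blumrosen, S. Dughmi, Y. Singer, Posting prices with unknown distributions, in: Innovations in Computer Science (ICS), 2011.

[9] M. Feldman, O. Svensson, R. Zenklusen, Online contention resolution schemes with applications to Bayesian selection problems, SIAM Journal on Computing 50 (2) (2021) 255–300.

[10] S. Chawla, K. Goldner, A. R. Karlin, J. B. Miller, Non-adaptive matroid prophet inequalities, arXiv:2011.09406 (2020).

[11] T. Jiang, On the cost of non-adaptivity in matroid prophet inequalities, arXiv:2607.02766 (2026).

[12] S. Dobzinski, N. Nisan, S. Oren, Economic efficiency requires interaction, in: ACM Symposium on Theory of Computing (STOC), 2014.

[13] P. Pudlák, V. Rödl, A combinatorial approach to complexity, Combinatorica 12 (2) (1992) 221–226.

[14] S. Dughmi, Y. H. Kalayci, N. Patel, Limitations of stochastic selection problems with pairwise independent priors, in: ACM Symposium on Theory of Computing (STOC), 2024.

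[15] S. Agrawal, Y. Ding, A. Saberi, Y. Ye, Price of correlations in stochastic optimization, Operations Research 60 (1) (2012) 150–162.
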